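# The Memory Cost of Resampling in Annealed Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable Sequential Monte Carlo (SMC) sampler with $T$ steps uses order $T$ particles to estimate a normalising constant, and resampling keeps all of them in memory. Annealed Importance Sampling stores one particle, but on the same schedule its variance can be exponential in $T$. We ask how much memory the benefit of resampling requires. We construct an unbiased sampler that stores $O(\log^3T)$ particles, performs the same deterministic number of propagations as standard SMC, and has the same variance up to any fixed tolerance. The exponent 3 is optimal among samplers with a fixed resampling network. More precisely, with room for $m\gtrsim\log T$ particles, the best worst-case product of cost and relative variance in this class has order
$$T^2\exp\Big(\Theta\big(\sqrt{\log^3T/m}\big)\Big).$$
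Finally, given pilot estimates of the intermediate normalising constants, a sampler with random run time needs only $O(\log^2T)$ stored particles.

## 1 Introduction

Annealed Importance Sampling (AIS) (Neal, 2001) and SMC samplers (Del Moral et al., 2006) estimate a normalising constant $Z$ by moving weighted particles through $T$ intermediate distributions. Syed et al. (2024) compare them in terms of the *global barrier* $\Lambda$ of the annealing path. In their performance model, a schedule of size $T\asymp\Lambda$ is stable with $N\asymp T$ resampled particles, whereas AIS needs exponentially many. They also identify an advantage of AIS. Without resampling, the loops over particles and steps can be exchanged, so that only one particle is stored. They therefore recommend AIS on a much denser schedule when particles are large.

This remedy requires a schedule that can be refined at will. It is unavailable when the steps are dictated by the problem, for example when each one adds an observation. This raises a question: *on a given schedule, how many particles must be stored to keep the efficiency of resampling?*

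In Section 3 we show that the loops can be exchanged recursively, one time scale at a time, without giving up resampling. The resulting sampler stores $O(\log^3T)$ particles and reproduces the variance of standard SMC on every stable model (Theorem 1). With less memory, its efficiency degrades at an explicit rate (Theorem 2). In Section 4 we prove a matching lower bound for every sampler whose pattern of propagation and multinomial resampling steps is fixed in advance (Theorem 3). Section 5 shows that letting the pattern depend on the weights saves a logarithm (Theorem 4). The analysis includes the noise introduced by resampling, which is the source of the trade-off.

Several earlier methods reduce the memory of SMC. Jun and Bouchard-Côté (2014) replay random seeds so that only the survivors of resampling are stored explicitly. Depth-first branching (Grassberger, 1997) uses a stack of up to $T$ states. The particle cascade (Paige et al., 2014) remains unbiased under a memory cap, but we know of no bound on its variance in terms of the cap and the horizon. Golowich et al. (2026) show that myopic filters need $\Omega(\log T/\log\log T)$ particles per step for approximate sampling, which concerns a different resource. To our knowledge, no earlier general SMC method was known to attain the standard $O(T^2)$ cost with polylogarithmic memory.

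Our construction uses several existing ideas. Nesting samplers is due to Naesseth et al. (2015), and recursive storage of checkpoints to Griewank (1992). The expansion of the second moment follows Cérou et al. (2011). Our network is the diamond lattice of directed polymer theory (Cook and Derrida, 1989), and its variance recursion is the marginal one studied by Alberts et al. (2017). Theorem 3 shows that this lattice is optimal among all networks, up to a constant in the exponent.

## 2 Annealed SMC samplers with limited memory

### 2.1 Model

Fix a schedule $0=\beta_0<\dots<\beta_T=1$ and write $\pi_t=\gamma_t/Z_t$ for the distribution at $\beta_t$. Here $\pi_0=\eta$ is the reference, $Z_0=1$ and $Z=Z_T$. Step $t$ has a forward kernel $M_t$ and an incremental weight $g_t\ge0$, with
$$\gamma_t=\gamma_{t-1}Q_t,\qquad Q_t(x,dx')=M_t(x,dx')\,g_t(x,x').$$
Nothing else about the path is used, so the results also apply to particle filters. For $t\le u$, set
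$$Q_{t,u}=Q_{t+1}\cdots Q_u,\qquad G_t=\frac{Z_{t-1}}{Z_t}g_t,\qquad h_{t,u}=\frac{Z_t}{Z_u}Q_{t,u}1 .$$
Throughout, $[T]=\{1,\dots,T\}$ and $K=\lceil\log_2T\rceil$.

**Assumption 1 (Stability).** For some $C\ge1$, one of the following holds.

(a) $G_t(x,x')h_{t,u}(x')\le C$ for all $x,x'$ and $1\le t\le u\le T$.

(b) For all $t$, $M_t(x,\cdot)=\pi_t$ and $G_t(x,x')=\frac{d\pi_t}{d\pi_{t-1}}(x)$, and the incremental discrepancy $\log\pi_{t-1}[G_t^2]$ is at most $\frac12\log C$.

Condition (a) is the usual type of hypothesis under which the variance of SMC grows linearly in $T$ (Cérou et al., 2011; Whiteley et al., 2016). It does not require the kernels to mix. Condition (b) is the case of perfect transitions, and allows unbounded weights.

### 2.2 Resampling networks

A *resampling network* is a finite list of nodes, fixed before the run. Each node $v$ has a level in $\{0,\dots,T\}$ and holds a weighted particle $(W_v,X_v)$. It is created, using fresh randomness, in one of three ways.

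- **Initialisation.** At level 0, set $W_v=1$ and draw $X_v\sim\eta$.
- **Propagation.** From an earlier node $u$ of level $t-1$, draw $X_v\sim M_t(X_u,\cdot)$ and set $W_v=W_ug_t(X_u,X_v)$. The new level is $t$.
- **Resampling.** Given a fixed probability vector $(\alpha_{vu})_u$ on earlier nodes of the same level, set $W_v=\sum_u\alpha_{vu}W_u$. Take $X_v=X_u$ with probability proportional to $\alpha_{vu}W_u$.

The estimator $\hat Z$ is a fixed convex combination of weights of level $T$, accumulated as they are produced. By induction, $\mathbb E[W_v\psi(X_v)]=\gamma_t[\psi]$ at every node of level $t$, so $\hat Z$ is unbiased.

The *cost* $B$ is the number of propagations. The *memory* is the largest number of nodes, at any position in the list, that have been created and are still needed as inputs. We write $\mathcal V=\mathrm{Var}[\hat Z/Z]$. Averaging independent runs changes neither the memory nor the product $B\mathcal V$, so this product measures efficiency.

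The class contains AIS, multinomial resampling at any deterministic times, and $\alpha$SMC with deterministic matrices (Whiteley et al., 2016), in any order of execution. Sequential importance resampling (SIR), which resamples $N$ particles multinomially at every step, has $B=NT$. Under Assumption 1 it satisfies $\mathcal V\le e^{CT/N}-1$, and so achieves $B\mathcal V=O(T^2)$ with memory of order $T$.

## 3 Recursive resampling

### 3.1 Algorithm

We represent $n$ weighted particles by the measure $\mu=\frac1n\sum_iW_i\delta_{X_i}$, called a *population*. The initial input is $\mu=\eta$, which needs no storage. Every operation sends the zero measure to itself.

> **Algorithm 1** (population size $n$)
>
> $\mathrm{Step}_t(\mu)$: for $i\in[n]$, independently draw $X^i\sim\mu/\mu[1]$ and $Y^i\sim M_t(X^i,\cdot)$. Return $\frac{\mu[1]}n\sum_ig_t(X^i,Y^i)\delta_{Y^i}$.
>
> $\mathrm{Thin}(\mu)$: for $i\in[n]$, independently draw $X^i\sim\mu/\mu[1]$. Return $\frac{\mu[1]}n\sum_i\delta_{X^i}$.
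>
> $\mathrm{Twice}(\mathcal A)$: run the procedure $\mathcal A$ twice from the same input, one run after the other, obtaining $\mu^1$ and $\mu^2$. Return $\mathrm{Thin}\big(\frac12(\mu^1+\mu^2)\big)$.
>
> $\mathrm{Block}_0(I)$: apply $\mathrm{Step}_t$ for each $t$ in the interval $I$, in order.
>
> $\mathrm{Block}_j(I)$: split $I$ into halves $I',I''$, and run $\mathrm{Twice}\big(\mathrm{Block}_{j-1}(I')\text{ then }\mathrm{Block}_{j-1}(I'')\big)$.

These procedures are resampling networks, and $\hat Z$ is the mass of the final population. $\mathrm{Block}_0$ stores at most $2n$ particles. Each use of Twice adds $n$: it holds the input during the first run and $\mu^1$ during the second. Hence $\mathrm{Block}_k$ performs $2^kn$ propagations at every step, yet stores at most $(k+2)n$ particles and their weights.

### 3.2 Non-asymptotic variance

Our first result compares this sampler with SIR at equal cost on the same model.

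**Theorem 1.** *Suppose Assumption 1 holds. Let $k,\ell,n\ge1$ be integers with $2^k\ell\le T$ and*
$$\delta:=2(k+1)\Big(\frac{2C\ell}{n}+\frac1\ell\Big)\le1 .$$
*Split $[T]$ evenly into $\lceil T/(2^k\ell)\rceil$ intervals and run $\mathrm{Block}_k$ on each in turn. With $N=2^kn$, this sampler has cost $NT$ and memory at most $(k+2)n$. Its relative variance and that of SIR with $N$ particles satisfy*
$$|\mathcal V-\mathcal V_{\rm SIR}|\le4\delta\,\frac{CT}{N}\,e^{3CT/N}.$$

Given a tolerance $\delta_0\le1$, take $\ell=\lceil4(K+1)/\delta_0\rceil$ and $n=\lceil2C\ell^2\rceil$. Then $\delta\le\delta_0$, and the memory is $O(C\delta_0^{-2}\log^3T)$. For large $T$, the admissible values of $k$ include the stable regime $N\asymp T$. In that regime, memory growing slightly faster than $\log^3T$ makes the difference between the two variances tend to zero.

**High-dimensional scaling.** For the $d$-dimensional product targets of Syed et al. (2024, Sections 5.4 and 6.4), a schedule of size $T\asymp\sqrt d$ has bounded incremental discrepancies. With perfect transitions, Theorem 1 lowers the memory of a stable resampled run from $O(d^{3/2})$ to $O(d\log^3d)$. Their figure for AIS is $O(d)$.

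**Schedule tuning.** The input of every call to $\mathrm{Step}_t$ has mean $\gamma_{t-1}$. The three weight moments per step used by their round-based schedule update can therefore be accumulated as running sums.

### 3.3 Smaller memory

With smaller populations, the noise from Thin builds up across scales. It can be removed by occasionally applying Twice without lengthening the interval, which doubles the cost each time.

**Theorem 2.** *Suppose Assumption 1 holds and $m\ge74C(K+1)$. There is a resampling network with memory at most $m$, depending only on $T$, $m$ and $C$, such that*
$$B\mathcal V\le12\,CT^2\exp\Big(12\sqrt{C(K+1)^3/m}\Big).$$

## 4 The memory barrier

### 4.1 A lower bound for all networks

The loss in Theorem 2 is already unavoidable when each particle affects just one later weight.

**Assumption 2 (Lagged weights).** The kernels and weights have the form
$$M_t(x,\cdot)=\nu_t,\qquad G_t(x,x')=\xi_{t-1}(x)\zeta_t(x'),$$
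where $\xi_t,\zeta_t\ge0$ and $\nu_t[\zeta_t]=\nu_t[\xi_t\zeta_t]=1$, with $\nu_0=\eta$ and $\zeta_0=\xi_T=1$. Moreover, for some $c>1$,
$$c_t:=\min\{\nu_t[\xi_t^2\zeta_t],\ \nu_t[\xi_t^2\zeta_t^2]\}\ge c\qquad\text{for }1\le t\le T-1.$$

For example, take the geometric path between exponential distributions of rates $1$ and $2^T$. Its global barrier is $T\log2$, and its optimal schedule has rates $2^t$. With perfect transitions, $\xi_t(x)=2e^{-2^tx}$ for $t<T$ and $\zeta_t=1$. Assumption 2 holds with $c=4/3$, and Assumption 1(a) holds with $C=4$.

The lag is not merely a matter of when weights are evaluated. Take two independent coordinates of this example, refresh them alternately by Gibbs sampling, and apply every weight as soon as it can be computed. In terms of the newest coordinate, the interior steps have $\zeta_t(x)=2e^{-2^tx}$ and $\xi_t(x)=2e^{-2^{t+1}x}$. Again $c_t=4/3$.

**Theorem 3.** *Suppose Assumption 2 holds and $T\ge2^{18}$. Every resampling network with memory at most $m$ satisfies*
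$$B\mathcal V\ge\frac{\log c}{17}\,T^2\exp\Bigg(\frac1{160}\sqrt{\frac{\log c\,\log^3T}{m}}\Bigg).$$

The proof follows two independent lineages back through the network. The variance is large if they meet often, or if one meeting makes further meetings likely. Limited memory forces one of these effects at each of about $\log T$ time scales.

Let $n_j$ be the memory spent on scale $j$ and $v_j$ the number of repeated meetings at that scale. Informally, the scale contributes $v_j+1/(n_jv_j)\ge2/\sqrt{n_j}$ to $\log(B\mathcal V/T^2)$. Minimising the sum subject to $\sum_jn_j\le m$ gives $\sqrt{\log^3T/m}$. A general network has no given decomposition into scales, so Appendix B replaces this calculation by an inequality that holds along every lineage.

### 4.2 Memory regimes

Let $\mathcal E(T,m)$ be the infimum, over networks with memory at most $m$, of the worst value of $B\mathcal V/T^2$ under Assumption 1. Theorems 2 and 3, with the exponential example, give the following.

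**Corollary 1.** *Fix $C\ge4$. There are constants $a,b>0$, depending only on $C$, such that for $T\ge2^{18}$ and $m\ge74C(K+1)$,*
$$a\exp\Big(a\sqrt{\log^3T/m}\Big)\le\mathcal E(T,m)\le b\exp\Big(b\sqrt{\log^3T/m}\Big).$$
*The lower bound holds for every $m\ge1$.*

**Lossless regime.** The $O(T^2)$ efficiency of SIR is attainable if and only if $m=\Omega(\log^3T)$.

**Intermediate regime.** If $m\asymp\log^pT$ with $1<p<3$, the optimal overhead is $\exp(\Theta(\log^{(3-p)/2}T))$. It exceeds every power of $\log T$ and is smaller than every power of $T$.

**Superpolynomial regime.** A sufficiently large multiple of $\log T$ gives polynomial cost. If $m=o(\log T)$, no network has polynomial cost.

## 5 Beyond fixed networks

A fixed network spends as much effort on a light population as on a heavy one. Suppose instead that each $Z_t$ is known within a factor of two, for instance from an earlier tuning round. After rescaling the $g_t$ by these $T$ numbers, we have $Z_t\in[1/2,2]$, and effort can be allocated in proportion to mass. The following procedure emits its output one atom at a time.

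> **Algorithm 2:** $\mathrm{Branch}(\mu,I)$ (effort $N$, population size $n$)
>
> If $I=\{t\}$, repeat a $\mathrm{Poisson}(N\mu[1])$ number of times: draw $X\sim\mu/\mu[1]$ and $Y\sim M_t(X,\cdot)$, and emit $g_t(X,Y)\delta_Y/N$.
>
> Otherwise, split $I$ into halves $I',I''$ and let $r=\lceil N\mu[1]/|I'|\rceil$. Repeat $r$ times: compute $\nu=\mathrm{Thin}(\mathrm{Branch}(\mu/r,I'))$, and emit the output of $\mathrm{Branch}(\nu,I'')$.

Thin is applied to a stream by reservoir sampling. Each of $n$ slots independently adopts the incoming atom with probability equal to that atom's share of the mass seen so far. Every active call therefore holds one population. The estimator $\hat Z$ is the total mass emitted by $\mathrm{Branch}(\eta,[T])$.

**Theorem 4.** *Algorithm 2 is unbiased and stores at most $Kn+1$ particles. If Assumption 1(a) holds and $Z_t\in[1/2,2]$ for all $t$, then*
$$\mathbb E[B]\,\mathcal V\le256\,C^2T^2\exp(32C^2K/n).$$

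Taking $n\asymp C^2K$ gives efficiency $O(T^2)$ with $O(\log^2T)$ particles, not counting the pilot run. Rescaling the weights has no effect on the relative variance of a fixed network, so the separation from Theorem 3 is strict.

**Limitations.** We do not know whether $\log^2T$ is optimal for weight-dependent samplers. Theorem 3 concerns a given schedule and given kernels, and does not cover dependent selection schemes such as systematic resampling. The constants are not optimised, and we report no numerical experiments.

## A Supplement for Section 3

Multiplying $g_t$ by a constant only rescales the weights of a network. In Appendices A and B we therefore take $g_t=G_t$ and $Z_t=1$.

### A.1 Second moments

For functions $F$ of two states, define $\mathsf A_t=Q_t\otimes Q_t$ and
$$\mathsf D_tF(x,y)=\int M_t(x,dx')G_t(x,x')^2F(x',x'),\qquad\mathsf R_tF(x,y)=F(x,x).$$
Separating equal from distinct particle indices gives
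$$\mathbb E[\mathrm{Step}_t(\mu)^{\otimes2}]=\mu^{\otimes2}\big((1-\tfrac1n)\mathsf A_t+\tfrac1n\mathsf D_t\big),\qquad
\mathbb E[\mathrm{Thin}(\mu)^{\otimes2}]=\mu^{\otimes2}\big((1-\tfrac1n)\mathrm{Id}+\tfrac1n\mathsf R_t\big),$$
where Thin is applied at level $t$.

The second moment of each procedure in Algorithm 1 is thus a mixture of time-ordered products of these operators. Record a product by the word $w$ formed from its letters $\mathsf D_t$ and $\mathsf R_t$. The omitted $\mathsf A_t$ are then determined. A mixture becomes a polynomial $P$ in non-commuting letters, built by the following rules.

- Step is $1+(\mathsf D_t-1)/n$, and Thin is $1+(\mathsf R_t-1)/n$.
- Running procedures in sequence multiplies their polynomials.
- Averaging two conditionally independent runs replaces $P$ by $(1+P)/2$, because the cross terms involve only the $\mathsf A_t$.

Let $\Phi(w)$ be the $\eta^{\otimes2}$-integral of the full product applied to $1$, and extend $\Phi$ linearly. Then $\mathbb E[\hat Z^2]=\Phi(P)$. The norm $\|\sum_wa_ww\|=\sum_w|a_w|C^{|w|}$ is submultiplicative.

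**Lemma 1.** *Under Assumption 1, $0\le\Phi(w)\le C^{|w|}$. Hence $|\Phi(P)|\le\|P\|$.*

*Proof.* In case (a), integrating the assumption gives $h_{t,u}\le C$. Apply the operators from right to left. We claim that at level $t$, after $j$ letters of $w$, the current function is at most $C^jh_{t,T}(x)h_{t,u}(y)$ for some $u\ge t$.

This holds initially with $t=u=T$, and $\mathsf A_t$ preserves it. Applying $\mathsf D_t$ gives at most $C^{j+1}h_{t-1,T}(x)$, since $G_th_{t,u}\le C$. Applying $\mathsf R_t$ gives at most $C^{j+1}h_{t,T}(x)$. Both have the claimed form because $h_{s,s}=1$. Finally, $\eta[h_{0,u}]=1$.

In case (b), apply the operators to $\eta^{\otimes2}$ from left to right. The current measure is always a multiple of $\pi_t^{\otimes2}$, or of $\pi_t$ placed on the diagonal. It is diagonal only immediately after a letter of $w$. Its mass changes only under $\mathsf D_t$, or under $\mathsf A_t$ applied to a diagonal measure, and the factor is then $\pi_{t-1}[G_t^2]\le\sqrt C$. There are at most $2|w|$ such factors. ∎

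### A.2 Proof of Theorem 1

Put $\varepsilon=2C\ell/n$, so that $\varepsilon\le1/4$. For $|I|\le2^j\ell$, let $P_j(I)$ be the polynomial of $\mathrm{Block}_j(I)$, and define
$$E_j(I)=\frac1{2^jn}\sum_{t\in I}(\mathsf D_t-1),\qquad\text{so that }\|E_j(I)\|\le\varepsilon .$$
We claim that for $j\le k$,
$$\|P_j(I)-1-E_j(I)\|\le e_j:=\varepsilon^2+2j\varepsilon(\varepsilon+1/\ell).\tag{1}$$
Note that $e_j\le\delta\varepsilon\le\varepsilon$. For $j=0$, expanding the product bounds the left side by $e^\varepsilon-1-\varepsilon\le\varepsilon^2$.

For $j\ge1$, let $P',P''$ be the polynomials of the two halves. Before thinning, the polynomial is
$$U=\tfrac12(1+P'P'')=1+\tfrac12(P'-1)+\tfrac12(P''-1)+\tfrac12(P'-1)(P''-1).$$
By induction, $\|P'-1\|$ and $\|P''-1\|$ are at most $2\varepsilon$. Also $E_j(I)=\frac12(E_{j-1}(I')+E_{j-1}(I''))$. It follows that $\|U-1-E_j(I)\|\le e_{j-1}+2\varepsilon^2$ and $\|U\|\le2$. Thinning adds $U(\mathsf R_t-1)/n$, whose norm is at most $4C/n=2\varepsilon/\ell$. This proves (1).

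On an interval with $|I|\le2^k\ell$, SIR has polynomial $P^*=\prod_{t\in I}(1+(\mathsf D_t-1)/N)$. It satisfies $\|P^*-1-E_k(I)\|\le\varepsilon^2$ and $\|P^*\|\le e^{\varepsilon/2}$. Hence
$$\|P_k(I)-P^*\|\le e_k+\varepsilon^2\le\delta\varepsilon,\qquad\|P_k(I)\|\le e^{3\varepsilon/2}.$$
Replace the $q=\lceil T/(2^k\ell)\rceil$ factors one at a time. Lemma 1 gives
$$|\mathcal V-\mathcal V_{\rm SIR}|\le q\delta\varepsilon\,e^{3(q-1)\varepsilon/2}.$$
The theorem follows from $(q-1)\varepsilon\le2CT/N$ and $q\varepsilon\le4CT/N$. ∎

### A.3 Proof of Theorem 2

Set $n=\lfloor m/(2K+2)\rfloor\ge36C$ and $\varepsilon=\sqrt{C/n}\le1/6$. Let $\ell=\lfloor1/(2\varepsilon)\rfloor$ and $r=\lfloor1/(6\varepsilon)\rfloor$, and let $k\ge0$ be minimal with $2^k\ell\ge T$.

Run $\mathrm{Block}_k([T])$, wrapping every $\mathrm{Block}_j$ with $j\in\{r,2r,\dots\}$ in one additional Twice. The memory is at most $(2k+2)n\le m$, and $B\le Tn2^{k+k/r}$.

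We track an upper bound $v$ on $\|P\|-1$. For $\mathrm{Block}_0$ we may take $v=(1+\varepsilon^2)^\ell-1\le\varepsilon$. Passing from $j-1$ to $j$ replaces $1+v$ by
$$(1+v+v^2/2)(1+\varepsilon^2).$$
This raises $v$ by at most $3\varepsilon^2$ while $v\le3\varepsilon/2$. After $r$ such stages, $v\le3\varepsilon/2$ still holds. The additional Twice then replaces $1+v$ by $(1+v/2)(1+\varepsilon^2)\le1+\varepsilon$, and the argument repeats. By Lemma 1, $\mathcal V\le3\varepsilon/2$.

If $k\ge1$, then $2^k\le2T/\ell\le8\varepsilon T$ and $1/r\le12\varepsilon$. Hence $B\mathcal V\le12CT^2\,2^{12K\varepsilon}$, and $n\ge\frac{36}{37}m/(2K+2)$ gives the stated bound. If $k=0$, then $\mathcal V\le e^{T\varepsilon^2}-1\le2CT/n$, so $B\mathcal V\le2CT^2$. ∎

## B Supplement for Section 4

### B.1 Random lineages

Define a random *lineage* $\Gamma$ as follows. Choose a node of level $T$ according to the coefficients of $\hat Z$. From a propagation node, move to its input. From a resampling node $v$, move to $u$ with probability $\alpha_{vu}$. Stop at an initialisation node.

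The law of $\Gamma$ depends only on the network. Given that $\Gamma$ visits a node, its parts on the two sides of that node are independent. Put $p_v=\mathbb P(v\in\Gamma)$, and delete all nodes with $p_v=0$.

Let $S=T-1$, and let $\Gamma'$ be an independent copy of $\Gamma$. The lineages *meet at level $t$* if they share a node of that level. Let $L$ be the number of levels in $[S]$ at which they meet.

**Lemma 2.** *Under Assumption 2, $1+\mathcal V\ge\mathbb E[c^L]$.*

*Proof.* For a node $v$ of level $t$, put $Y_v=W_v\xi_t(X_v)$. Write $\bar a$ for the input of a propagation node $a$, and treat initialisations as propagations with $Y_{\bar a}=1$. Reorder the list by level, with propagations first within each level. This does not change the joint law of the nodes.

We claim that for nodes $v,v'$ of the same level $t$,
$$\mathbb E[Y_vY_{v'}]\ge\mathbb E\Big[\prod_sc_s\Big],$$
where the product is over the levels at which independent lineages started from $v$ and $v'$ meet. We use induction on the later node, say $v$.

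If $v\ne v'$ are both propagation nodes, their new states are independent, so $\mathbb E[Y_vY_{v'}]=\mathbb E[Y_{\bar v}Y_{\bar v'}]$. If $v\neq v'$ and $v$ is a resampling node, then $\mathbb E[Y_vY_{v'}]=\sum_u\alpha_{vu}\mathbb E[Y_uY_{v'}]$, and the lineage from $v'$ cannot visit $v$. The claim follows in both cases.

Suppose $v=v'$. Let $\lambda_a$ be the probability that the lineage from $v$ visits the level-$t$ propagation node $a$. Condition on all these nodes. Then $W_v=\sum_a\lambda_aW_a$ is fixed, and $W_v\xi_t(X_v)^2$ has mean $\sum_a\lambda_aW_a\xi_t(X_a)^2$. Since $W_a=Y_{\bar a}\zeta_t(X_a)$,
$$\mathbb E[Y_v^2]=\sum_{a,a'}\lambda_a\lambda_{a'}\mathbb E[W_a\xi_t(X_a)^2W_{a'}]\ge c_t\sum_{a,a'}\lambda_a\lambda_{a'}\mathbb E[Y_{\bar a}Y_{\bar a'}].$$
This proves the claim. The lemma follows because $\xi_T=1$ and, by Jensen's inequality, $c_0,c_T\ge1$. ∎

From now on, $a$ ranges over propagation nodes with level in $[S]$. The lineage contains exactly one such node $\Gamma_t$ at each level $t$, so $\sum_ap_a=S$. Define
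$$L_a=\mathbb E[L\mid a\in\Gamma\cap\Gamma'],\qquad\bar L=\frac1S\sum_ap_aL_a,\qquad A=\frac{B\mathcal V}{S^2\log c}.$$
Since $\sinh z\ge z$ for $z\ge 0$, we have $c^L-1\ge Lc^{L/2}\log c$. Lemma 2 then gives
$$\frac{\mathcal V}{\log c}\ge\mathbb E[Lc^{L/2}]\ge\sum_ap_a^2\,c^{L_a/2}\ge\frac{S^2}{B}\,c^{\bar L/2}.$$
The last step is Jensen's inequality for the probability vector $(p_a/S)$, together with $\sum_a(p_a/S)\log(1/p_a)\le\log(B/S)$. Consequently
$$\mathbb E[L]\le\frac{AS^2}{B},\qquad\bar L\le\frac{2\log A}{\log c}.\tag{2}$$

### B.2 Durations and masses along a lineage

For a sequence $f$ and an interval $I$, write $f(I)=\sum_{u\in I}f_u$. Let $H=S-1$. The next lemma is the only place where the memory bound is used.

**Lemma 3.** *There are positive random sequences $(d_u)_{u\in[H]}$ and $(f_u)_{u\in[H]}$, with $f_u\ge p_{\Gamma_u}$, such that*
$$\mathbb E\sum_u\frac{d_u}{f_u}\le mS,\qquad\mathbb E\sum_uf_u\le5\,\mathbb E[L],\qquad\mathbb E\sum_I\frac{f(I)}{d(I)}\le10\,S\bar L.$$
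*The last sum is over all nonempty intervals $I\subseteq[H]$.*

*Proof.* **Construction.** Run through the list in its original order with a clock. Node $a$ takes up a clock interval $\Delta_a$ of length $p_a$, and all other nodes take no time. The total time is $S$.

Given $\Gamma$, draw independent points $y_t$ uniformly from $\Delta_{\Gamma_t}$, and regard $\Gamma_t$ as created at time $y_t$. Then $y_1<\dots<y_S$. Set $d_u=y_{u+1}-y_u$.

At a time $x\in(y_u,y_{u+1})$, the lineage *occupies* the last of its nodes created before $x$. This node has level $u$. Let $O=O(x,v)$ be the event that the lineage occupies $v$ at time $x$, and let $o=o(x,v)$ be its probability. We consider only pairs with $o>0$, and use two facts.

1. For almost every $x$, there are at most $m+1$ such nodes $v$. Indeed, if $x$ is interior to $\Delta_a$, then $v$ is either $a$ or an earlier node that is needed by $a$ or by a later node.
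2. Given $O$, the points $(y_t)_{t\le u}$ and $(y_t)_{t>u}$ are independent. Indeed, $O$ says that $v\in\Gamma$, that $v$ is created before $x$, and that its successor on $\Gamma$ is created after $x$. The last two conditions concern opposite sides of $v$.

For $x\in(y_u,y_{u+1})$, put $\phi_-=(x-y_u)^{-1/4}$, $\phi_+=(y_{u+1}-x)^{-1/4}$ and $\phi=\phi_-\phi_+$. Then
$$\int_{y_u}^{y_{u+1}}\phi^2\,dx=\pi<4,\qquad\phi^{-2}\le d_u/2 .$$
Let $\chi(x,v)^2=\mathbb E[\phi^2\mid O]$, which is finite for almost every $x$. Evaluating $o$ and $\chi$ at the occupied node, define
$$f_u=p_{\Gamma_u}+\int_{y_u}^{y_{u+1}}o\,\chi\,\phi\,dx.$$

**First bound.** By the Cauchy–Schwarz inequality,
$$\frac{d_u}{f_u}\le\frac1{d_u}\int_{y_u}^{y_{u+1}}\frac{dx}{o\chi\phi}\le\frac12\int_{y_u}^{y_{u+1}}\frac{\phi}{o\chi}\,dx.$$
Summing over $u$ and taking expectations gives at most
$$\frac12\int_0^S\sum_v\frac{\mathbb E[\phi\mid O]}{\chi}\,dx\le\frac{(m+1)S}2\le mS.$$

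**Second bound.** Since $\chi\,\mathbb E[\phi\mid O]\le\mathbb E[\phi^2\mid O]$,
$$\mathbb E\sum_uf_u\le\mathbb E\sum_u\Big(p_{\Gamma_u}+\int_{y_u}^{y_{u+1}}o\,\phi^2dx\Big).$$
Both $p_{\Gamma_u}$ and $o$ are at most the probability, given $\Gamma$, of a meeting at level $u$. The right side is therefore at most $5\,\mathbb E[L]$.

**Third bound.** We have
$$\sum_I\frac{f(I)}{d(I)}=\sum_uf_u\Xi_u,\qquad\Xi_u=\sum_{s\le u<t}\frac1{y_t-y_s}.$$
Fix $(x,v)$, where $v$ has level $u$, and write $\mathbb E_O$ for expectation given $O$. Let $r$ be the density of the measure $\mathbb E_O\sum_t\delta_{y_t}$. Let $r_\pm$ be the density of $\mathbb E_O[\phi_\pm\sum^\pm\delta_{y_t}]$, where $\sum^-$ runs over $t\le u$ and $\sum^+$ over $t>u$. Put $R_\pm=\sum^\pm r(y_t)$.

By the Cauchy–Schwarz inequality, $r_\pm^2$ is at most $r$ times the density of $\mathbb E_O[\phi_\pm^2\sum^\pm\delta_{y_t}]$. Integrating gives $\|r_\pm\|_2^2\le\mathbb E_O[\phi_\pm^2R_\pm]$.

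Hilbert's inequality states that
$$\int_0^\infty\!\!\int_0^\infty\frac{F_1(s)F_2(t)}{s+t}\,ds\,dt\le\pi\|F_1\|_2\|F_2\|_2$$
(Hardy et al., 1934, Chapter IX). Together with Fact 2, it gives
$$\mathbb E_O[\phi\,\Xi_u]=\iint_{y<x<y'}\frac{r_-(y)r_+(y')}{y'-y}\,dy\,dy'\le4\|r_-\|_2\|r_+\|_2 .$$
Fact 2 also gives $\chi^2=\mathbb E_O[\phi_-^2]\,\mathbb E_O[\phi_+^2]$. Multiplying by $\chi$ and using independence once more,
$$\chi\,\mathbb E_O[\phi\,\Xi_u]\le4\sqrt{\mathbb E_O[\phi^2R_-]\,\mathbb E_O[\phi^2R_+]}\le2\,\mathbb E_O\Big[\phi^2\sum_tr(y_t)\Big].\tag{3}$$

For $y\in\Delta_a$, the inclusion $O\subseteq\{v\in\Gamma\}$ shows that $o\,r(y)\le\mathbb P(v,a\in\Gamma)/p_a$. On $O$ we therefore have
$$o\,r(y_t)\le\kappa_{u,t}:=\mathbb P(\text{meeting at level }u\mid\Gamma,\ \Gamma'_t=\Gamma_t).$$
Moreover, $\mathbb E\sum_{u,t}\kappa_{u,t}\le\sum_ap_aL_a=S\bar L$. Multiply (3) by $o^2$, sum over $v$ and integrate over $x$ to obtain
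$$\mathbb E\sum_u\Xi_u\int_{y_u}^{y_{u+1}}o\chi\phi\,dx\le2\,\mathbb E\sum_{u,t}\kappa_{u,t}\int_{y_u}^{y_{u+1}}\phi^2dx\le8S\bar L.$$

The derivation of (3) also applies with $O=\{\Gamma_u=a\}$, $o=p_a$, $\phi_\pm=1$, and $x$ the right endpoint of $\Delta_a$. Multiplying by $p_a^2$ and summing over $a$ gives $\mathbb E\sum_up_{\Gamma_u}\Xi_u\le2S\bar L$. Adding the two estimates completes the proof. ∎

### B.3 An inequality for sequences

Write $\mathrm{AM}(f)$ and $\mathrm{GM}(f)$ for the arithmetic and geometric means of $f$.

**Lemma 4.** *If $\log H\ge12$, all positive sequences $d,f$ on $[H]$ satisfy*
$$\Big(\sum_I\frac{f(I)}{d(I)}\Big)\Big(\sum_u\frac{d_u}{f_u}\Big)\log\frac{3\,\mathrm{AM}(f)}{\mathrm{GM}(f)}\ \ge\ \frac{H^2\log^3H}{1152}.$$

*Proof.* Cut $[H]$ at its $H-1$ internal boundaries in uniformly random order. The intervals that appear, called *blocks*, form a binary tree.

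Assign scores from the leaves upwards, starting with $w(\{u\})=f_u$. Of two sibling blocks, the one with the smaller score is the *loser*, with ties broken arbitrarily. The score of their parent is the winner's score plus half the loser's.

**Scores grow geometrically.** Scores increase towards the root, and the parent of a loser has at least $3/2$ times its score. So the reciprocal scores of the losers containing $u$ sum to at most $3/f_u$. This gives
$$\sum_{J\text{ loser}}\frac{d(J)}{w(J)}\le3\sum_u\frac{d_u}{f_u}.\tag{4}$$

**Scores are small relative to block sums.** By induction, $f(J)=w(J)+\frac12\sum w(J')$, where the sum is over losers $J'\subsetneq J$. For $u\in J$, define
$$\rho_J(u)=f_u+\sum_{J'\text{ loser}:\ u\in J'\subseteq J}\frac{w(J')}{|J'|}.$$
Then $\sum_{u\in J}\rho_J(u)\le3f(J)$. By the inequality between arithmetic and harmonic means,
$$\frac{|J|\,w(J)}{f(J)}\le3\sum_{u\in J}\frac{w(J)/|J|}{\rho_J(u)}.$$
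Fix $u$, and let $J$ run upwards through the losers containing it. Each summand on the right is then an increment of $\rho_J(u)$ divided by its new value. Their sum is at most $\log(\rho_{[H]}(u)/f_u)$. Summing over $u$ and using Jensen's inequality,
$$\sum_{J\text{ loser}}\frac{|J|\,w(J)}{f(J)}\le3H\log\frac{3\,\mathrm{AM}(f)}{\mathrm{GM}(f)}.\tag{5}$$

**Averaging over the tree.** Let $\mathcal L$ be the set of losers containing neither $1$ nor $H$. An interval of length $l$ containing neither end is a block exactly when its two boundaries are cut before its $l-1$ internal ones. This has probability $2/(l(l+1))$, so
$$\mathbb E\sum_{J\in\mathcal L}|J|^2\frac{f(J)}{d(J)}\le2\sum_I\frac{f(I)}{d(I)}.\tag{6}$$

A proper interval containing an end is a block with probability $1/l\ge2/(l(l+1))$. Such blocks have expected total length at most $2H$. A block of length $l\ge2$ is cut at a uniform position, so its shorter child has mean length $\lfloor l^2/4\rfloor/(l-1)\ge(l+1)/4$. Therefore
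$$\mathbb E\sum_{J\in\mathcal L}|J|\ge\sum_{l=2}^H\frac{H-l+1}{2l}-2H\ge\tfrac12H\log H-3H\ge\tfrac14H\log H.\tag{7}$$

Finally,
$$|J|^3=\frac{|J|^2f(J)}{d(J)}\cdot\frac{d(J)}{w(J)}\cdot\frac{|J|\,w(J)}{f(J)}.$$
Apply Hölder's inequality with exponents $(3,3,3)$ to $\mathbb E\sum_{J\in\mathcal L}|J|$, and substitute (4)–(7). ∎

### B.4 Proof of Theorem 3

Take the sequences of Lemma 3. Since $f_u\ge p_{\Gamma_u}$,
$$\mathbb E\frac1{\mathrm{GM}(f)}\le\frac1H\,\mathbb E\sum_u\frac1{p_{\Gamma_u}}\le\frac BH.$$
Also $\mathbb E[\mathrm{AM}(f)]\le5\,\mathbb E[L]/H$. By Jensen's inequality and (2),
$$\mathbb E\log\frac{3\,\mathrm{AM}(f)}{\mathrm{GM}(f)}\le\log\frac{15AS^2}{H^2}\le\log(16A).$$

Lemma 4 holds for every realisation. Taking cube roots and applying Hölder's inequality shows that it still holds when each of its three factors is replaced by its expectation. Lemma 3 then gives
$$10S\bar L\cdot mS\cdot\log(16A)\ge\frac{H^2\log^3H}{1152}.$$
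By (2), $\bar L\le2\log(16A)/\log c$. Since $S=T-1$, $H=T-2$ and $T\ge2^{18}$,
$$\log^2(16A)\ge\frac{\log c\,\log^3T}{160^2\,m}.$$
Substituting $B\mathcal V=AS^2\log c$ proves the theorem. ∎

## C Supplement for Section 5

### C.1 Proof of Theorem 4

For $I=\{s+1,\dots,t\}$, write $Q_I=Q_{s,t}$ and $\omega_I(\mu)=\sum_{i=s}^{t-1}\mu Q_{s,i}1$. By induction, the output of $\mathrm{Branch}(\mu,I)$ has mean $\mu Q_I$, and its expected cost is $N\omega_I(\mu)$. At most $K$ calls with $|I|>1$ are active at once, which gives the memory bound.

Put $C_1=4C$. The hypotheses give $g_tQ_{t,u}1\le C_1$ and $Q_{t,u}1\le C_1$. We claim that for $|I|\le2^j$ and $\psi=Q_{t,u}1$ with $u\ge t$,
$$\mathrm{Var}\big(\mathrm{Branch}(\mu,I)[\psi]\big)\le\theta_j\,\omega_I(\mu),\qquad\theta_j=\frac{C_1^2}{N}\Big(1+\frac{2C_1^2}{n}\Big)^j.\tag{8}$$
For a single step, this follows from the variance formula for a compound Poisson sum.

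For the inductive step, the $r$ repetitions are independent and $\omega_I$ is linear. It is therefore enough to treat one repetition, whose input $\mu'=\mu/r$ has mass at most $|I'|/N$. Let $\sigma$ be the output of its first half.

By the law of total variance, the two halves together contribute at most
$$\theta_{j-1}\big(\omega_{I'}(\mu')+\omega_{I''}(\mu'Q_{I'})\big)=\theta_{j-1}\omega_I(\mu'),$$
and thinning contributes at most $C_1^2\,\mathbb E[\sigma[1]^2]/n$.

The mean of $\sigma[1]$ is $\mu'Q_{I'}1$. It is at most $C_1|I'|/N$. It is also at most $C_1$ times each term of $\omega_{I'}(\mu')$, and hence at most $C_1\omega_{I'}(\mu')/|I'|$. Multiplying these two bounds and using (8) with $\psi=1$ gives
$$\mathbb E[\sigma[1]^2]\le(\theta_0+\theta_{j-1})\,\omega_{I'}(\mu')\le2\theta_{j-1}\omega_I(\mu').$$
This proves (8).

Finally, $\omega_{[T]}(\eta)\le2T$ and $Z\ge1/2$. Thus $\mathbb E[B]\le2NT$ and $\mathcal V\le8T\theta_K$, which give the stated bound. ∎
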